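# How Many Hyperplanes Does the Sample Average Machine Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sample Average Machine (SAM) of Stempfel, Ralaivola and Denis cuts the data with random hyperplanes and trains an SVM on denoised averages of the resulting cells. Whether it is a PAC learner was left open. We answer this question for unit vectors with margin $\gamma$ and known class-conditional noise rates. A polynomial number of examples is enough to reach error $\varepsilon$. However, for $\gamma$ below an absolute constant and $\varepsilon\le1/2$, the number of hyperplanes needed in the worst case is
$$\exp\Theta\big((\gamma\varepsilon)^{-2/3}+\gamma^{-2}\ln(1/\varepsilon)\big),$$
even if the parameters are tuned in hindsight. Dividing each average by the estimated mass of its cell removes the first term. For fixed $\gamma\le1/2$, this variant needs $(1/\varepsilon)^{\gamma^{-2}-2}$ hyperplanes, up to powers of $\ln(1/\varepsilon)$. No learner that outputs a nonnegative combination of the signed averages has a smaller exponent.

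## 1 Introduction

Averaging is a natural defence against label noise. When the classes are linearly separable, an average of points of one class is again correctly labelled, and it can be estimated from corrupted data. Stempfel, Ralaivola and Denis [1] built SAM on this observation. They showed that the averages it generates keep a constant fraction of the margin. They left open whether learning from these averages is as good as learning from the data, and whether SAM or a derived algorithm is a PAC learner. We know of no later bound on its error.

Methods that adapt their averages to the current hypothesis are well understood. Noise-tolerant perceptrons run in polynomial time [2, 3], and recent algorithms reach excess error $\varepsilon$ under uniform noise with $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples [4, 5]. On the negative side, a single global average can fail under bounded noise [6]. The closest result to ours is due to Dagan and Feldman [7]. They prove a lower bound of $\exp(\Omega(\gamma^{-a}))$, for every $a<2/5$, on learning from non-adaptive statistical queries. Their bound covers arbitrary learners, but it lets an adversary perturb the averages. Ours cover fewer learners, hold for the averages actually computed, have exponent at least of order $\gamma^{-2}$, and are matched by upper bounds.

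We find that SAM pays two separate costs. One comes from choosing the hyperplanes without looking at the data, and no reweighting of the averages avoids it. The other is exponential in $\varepsilon^{-2/3}$ even at constant margin. It comes from the way the averages are scaled, and one division removes it.

Section 2 fixes the setting. Section 3 proves the upper bounds under class-conditional noise. Section 4 constructs the hard distributions, which need no noise.

## 2 Notation and Statement of the Problem

Examples $(x,y)$ consist of a unit vector $x\in\mathbb R^d$ and a label $y=\pm1$. We write $z=yx$. The class $\mathcal D^\gamma$ contains the distributions, in any dimension, for which some unit vector $w^*$ satisfies $w^*\cdot z\ge\gamma$ almost surely. The error of $w$ is $\operatorname{err}(w)=\mathbb P(w\cdot z\le0)$.

The learner receives $m$ independent examples $(x_i,y_i^\eta)$, in which the labels $\pm1$ have been flipped with known probabilities $\eta^\pm$. We assume $\eta^++\eta^-<1$ and put $\beta=1/(1-\eta^+-\eta^-)$.

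SAM draws normals uniformly from the unit sphere of the span of the sample. Equivalently, it uses independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^d$, since only their projections on that span matter. A normal $g$ defines four *cells* $Z(\pm1,\pm g)$, where
$$Z(y_0,g)=\{y=y_0,\ g\cdot z>0\}.$$
Boundaries almost surely carry no mass. Let $p(Z)=\mathbb P(Z)$ and $v(Z)=\mathbb E[z\mathbf 1_Z]$. The unbiased estimates of [1], with the vector multiplied by its label, are
$$\big(\hat p(Z),\hat v(Z)\big)=\frac\beta m\sum_{i:\ y_0g\cdot x_i>0}\big(\mathbf 1\{y_i^\eta=y_0\}-\eta^{-y_0}\big)\,(1,\ y_0x_i).$$

**Definition 1 (The two machines).** Given a threshold $\tau\ge0$, which is $m_0/m$ in [1], a cell is *retained* if $\hat p(Z)\ge\tau$ and $\hat p(Z)>0$. Each retained cell supplies a vector $\hat u_j$. For *SAM* it is $\hat v(Z)$, as in Algorithm 1 of [1]. For the *centroid machine* it is $\hat v(Z)/\hat p(Z)$. Both machines output the zero-bias SVM, which minimizes
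$$\tfrac12\|w\|^2+C\sum_j(1-w\cdot\hat u_j)_+ .$$
The value $C=\infty$ means the hard-margin SVM.

For finite $C$, a vector $w$ is the minimizer if and only if
$$w=\sum_ja_j\hat u_j,\quad 0\le a_j\le C,\quad a_j=C\text{ if }w\cdot\hat u_j<1,\quad a_j=0\text{ if }w\cdot\hat u_j>1.\tag{1}$$
Let $\mathcal C_n$ be the cone of nonnegative combinations of all $4n$ vectors $\hat v(Z)$. It contains the outputs of both machines. It also contains the output of a perceptron started at zero, or of an SVM, after any selection and positive rescaling of the averages.

**Definition 2 (Hyperplane complexity).** $N_{\rm SAM}(\gamma,\varepsilon)$ is the least $n$ with the following property. For every $D\in\mathcal D^\gamma$, all noise rates and all large enough $m$, with probability at least $1/2$ some choice of $(\tau,C)$ gives SAM error below $\varepsilon$. We define $N_{\rm cen}$ likewise for the centroid machine. For $N_{\rm cone}$ we ask only that some vector of $\mathcal C_n$ have error below $\varepsilon$.

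Thus $N_{\rm cone}\le\min(N_{\rm SAM},N_{\rm cen})$. Throughout, $\gamma\le1/2$ and
$$\rho=\frac{\gamma}{\sqrt{1-\gamma^2}},\qquad \kappa=\frac{\rho^2}{1-\rho^2}=\frac{\gamma^2}{1-2\gamma^2},$$
so that $\rho^2\le1/3$, $\kappa\le1/2$ and $1/\kappa=\gamma^{-2}-2$. The letters $c,c',\gamma_0$ denote positive absolute constants. We often use the bound $\mathbb P(|T|>u)\le e^{-u^2/2}$ for a standard normal $T$.

## 3 Learning Guarantees

In this section $\varepsilon,\delta\le1/2$, $\tau=\varepsilon/24$ and $C=\infty$.

### 3.1 Overview

To rule out a direction $h$ of large error, we look for a cell whose average is too low along $h$. A normal with component $-S$ along $h$ appears with probability about $e^{-S^2/2}$. It tends to keep the points that $h$ misclassifies and to cut off those that $h$ classifies well. Gaussian cuts with such a lucky component are also used in [8].

This is enough for centroids. For SAM the cell must also have small mass, so it must avoid the heavy clusters close to the boundary of $h$. That costs a further factor $e^{-O(1/(S\gamma\varepsilon))}$. Balancing the two costs gives the exponent $2/3$.

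### 3.2 From the SVM to a Fixed Direction

For SAM, put $u(Z)=v(Z)$ and $\theta=\gamma\tau/2$. For the centroid machine, put $u(Z)=v(Z)/p(Z)$ and $\theta=\gamma$. Fix $\sigma\in(0,1)$. A unit vector $h$ is *poor* if $\mathbb P(h\cdot z\le\sigma)\ge\varepsilon$. A normal is a *witness* against $h$ if one of its cells satisfies
$$p(Z)\ge2\tau\qquad\text{and}\qquad h\cdot u(Z)<\frac{\theta}{\sqrt{1-\gamma^2}}-2\sigma .$$
The next proof combines Maurey's sampling argument [9] with sample compression [10].

**Proposition 1.** *Suppose that a Gaussian normal is a witness against each fixed poor $h$ with probability at least $\pi_0$. Let $k=\lceil16/(\sigma\theta)^2\rceil$. If*
$$n\ge c'\frac{k}{\pi_0}\ln\frac{k}{\pi_0\delta}\qquad\text{and}\qquad m\ge\frac{256\beta^2\ln(16n/\delta)}{(\sigma\theta\tau)^2},$$
*then the output has error below $\varepsilon$ with probability at least $1-\delta$.*

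*Proof.* Given the normals, each of the $8n$ estimates is a mean of $m$ independent terms of norm at most $\beta$. Its expected deviation is at most $\beta/\sqrt m$. By McDiarmid's inequality [11], it exceeds this by $s$ with probability at most $e^{-ms^2/(2\beta^2)}$. Hence, with probability at least $1-\delta/2$, all deviations are at most $\Delta=\sigma\theta\tau/8$. Assume this event.

Every cell with $p\ge2\tau$ is retained, and such cells exist. Every retained cell has $p\ge\tau/2$, and so satisfies
$$\|u\|\le1,\qquad w^*\cdot u\ge\theta,\qquad\|\hat u-u\|\le2\Delta/\tau=\sigma\theta/4 .$$
Let $q$ be the point of least norm in the convex hull of the $\hat u_j$. Then $w^*\cdot q\ge\theta(1-\sigma/4)$. The SVM has direction $h=q/\|q\|$, and $h\cdot\hat u_j\ge\|q\|$ for all $j$.

Sample $k$ of the vectors $u_j$ independently, using the convex weights of $q$. Their average has mean squared deviation at most $1/k$. So some such average $\bar q$ has $\|\bar q-q\|\le\sigma\theta/2$. As $\|\bar q\|\ge\theta$, its direction $\bar h$ satisfies $\|\bar h-h\|\le\sigma$.

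Suppose $\operatorname{err}(h)\ge\varepsilon$. Then $\bar h$ is poor. Moreover, some unit $z$ has $h\cdot z\le0$ and $w^*\cdot z\ge\gamma$, which gives
$$w^*\cdot h\le(w^*-\gamma z)\cdot h\le\sqrt{1-\gamma^2}.$$
Therefore $\|q\|\ge\theta(1-\sigma/4)/\sqrt{1-\gamma^2}$, and every retained cell has
$$\bar h\cdot u\ge\|q\|-\tfrac54\sigma\ge\frac\theta{\sqrt{1-\gamma^2}}-2\sigma .$$
So none of the $n$ normals is a witness against $\bar h$.

The direction $\bar h$ is determined by one of $(4n)^k$ tuples of cells. For a fixed tuple, at least $n-k$ normals are independent of it. The probability that some tuple gives a poor direction with no witness is thus at most $(4n)^ke^{-(n-k)\pi_0}\le\delta/2$. ∎

In the next two lemmas $h$ is poor and $t=h\cdot z$. We choose a label $y_0$ with $\mathbb P(y=y_0,\,t\le\sigma)\ge\varepsilon/2$. A variable in $[0,1]$ with mean at least $1/3$ is at least $1/6$ with probability at least $1/5$. This gives the following fact.

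> $(\ast)$ If a random cell of label $y_0$ contains each point of that class having $t\le\sigma$ with probability at least $1/3$, then its mass is at least $\varepsilon/12=2\tau$ with probability at least $1/5$.

### 3.3 The Centroid Machine

**Lemma 1.** *Let $S^2=2\ln(500/\varepsilon)/\kappa$ and $\sigma=1/(9S^2)$. For the centroid machine one can take $\pi_0=(\varepsilon/500)^{1/\kappa}/(100S)$.*

*Proof.* We have $S\ge5$ and $S\rho\ge3$, so $\rho'=\rho-2\sigma$ is at least $\max(1/S,2\sigma)$. With probability at least $e^{-S^2/2}/(10S)$, we have $g\cdot h=-s$ for some $s\in[S,S+1/S]$. Condition on such a value and let $Z=Z(y_0,g)$. Then $g\cdot z$ is normal with mean $-st$ and variance $1-t^2$. It is positive with probability at least $1/3$ when $t\le\sigma$, so $(\ast)$ applies.

Let $\psi(t)=t^2/(1-t^2)$. On $[0,\rho]$ we have $\psi'\le3$, so $\psi(\rho')\ge\kappa-6\sigma$. The function $te^{-S^2\psi(t)/2}$ decreases for $t\ge1/S$. Hence, for $t\ge\rho'$,
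$$(t-\rho')\,\mathbb P_g(g\cdot z>0)\le\rho'e^{-S^2\psi(\rho')/2}\le\rho'e^{1/3}\frac{\varepsilon}{500}\le\frac{\rho'\varepsilon}{300}.$$
By Markov's inequality, $\mathbb E[(t-\rho')_+\mathbf 1_Z]\le\rho'\varepsilon/30$ with probability at least $9/10$. The mass $\varepsilon/12$ supplied by $(\ast)$ lies in $\{t\le\sigma\}$. So with probability at least $1/10$ we have $p(Z)\ge2\tau$ and
$$\mathbb E[(t-\rho')\mathbf 1_Z]\le\frac{\rho'\varepsilon}{30}-\frac{\rho'}2\cdot\frac\varepsilon{12}<0 .$$
This says that $h\cdot u(Z)<\rho'$. ∎

Proposition 1 now gives the first guarantee.

**Theorem 1.** *Let $\gamma,\varepsilon,\delta\le1/2$ and $D\in\mathcal D^\gamma$. The centroid machine with $\tau=\varepsilon/24$ and $C=\infty$ has error below $\varepsilon$ with probability at least $1-\delta$, provided*
$$n\ge\Big(\frac{500}\varepsilon\Big)^{\gamma^{-2}-2}\operatorname{poly}\Big(\frac1\gamma,\ln\frac1\varepsilon,\ln\frac1\delta\Big),\qquad m\ge\frac{\beta^2}{\varepsilon^2}\operatorname{poly}\Big(\frac1\gamma,\ln\frac1\varepsilon\Big)\ln\frac n\delta .$$

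### 3.4 The Original Machine

We use Šidák's inequality.

**Theorem 2 ([12]).** *If $X_0,\dots,X_J$ are centred and jointly Gaussian, then for all $u_0,\dots,u_J\ge0$,*
$$\mathbb P(|X_i|\le u_i,\ 0\le i\le J)\ge\mathbb P(|X_0|\le u_0)\,\mathbb P(|X_i|\le u_i,\ 1\le i\le J).$$

We also use the bound
$$\mathbb P(|T|\le u)\ge e^{-1/u}\qquad(u>0).\tag{2}$$
For $u\le1$ it follows from $\mathbb P(|T|\le u)\ge0.68u$ and $e^{-1/u}\le u/e$. For $u\ge1$ it follows from $e^{-u^2/2}\le0.61/u\le1-e^{-1/u}$.

**Lemma 2.** *For SAM one can take $1/\sigma\le\operatorname{poly}(1/(\gamma\varepsilon))$ and*
$$\ln(1/\pi_0)=O\big((\gamma\varepsilon)^{-2/3}+\gamma^{-2}\ln(1/\varepsilon)\big).$$

*Proof.* Put $\alpha=\gamma\tau\le1/96$ and
$$t_0=\frac\gamma{32},\quad B=\sqrt{2\ln\frac{10}\tau},\quad S=\alpha^{-1/3}+\frac B{t_0},\quad r=\alpha^2,\quad\ell=\alpha^9,\quad\sigma=\frac r{4S}.$$
Since $\theta=\alpha/2$ and $2\sigma<\alpha/8$, it suffices to find a cell with $p(Z)\ge2\tau$ and $h\cdot v(Z)\le3\alpha/8$.

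*Step 1: heavy points.* Let $\lambda$ be the measure $\mathbb P(y=y_0,\,z\in\cdot)$. Let $\lambda'$ be the measure $t\,d\lambda$ restricted to the band $\alpha/8<t\le t_0$. Call a point of the band *heavy* if the closed ball of radius $r$ around it has $\lambda'$-measure at least $\alpha/32$, and *light* otherwise.

Take a maximal family $z_1,\dots,z_J$ of heavy points at mutual distances greater than $2r$, and put $t_i=h\cdot z_i$. Their balls are disjoint, and $t\le2t_i$ on the $i$th ball. That ball therefore has $\lambda$-measure at least $\alpha/(64t_i)$. It follows that $\sum_i1/t_i\le64/\alpha$.

Write $g=\sqrt{1-r^2}\,G+rG'$, with $G,G'$ independent standard Gaussian vectors. Let $\mathcal E$ be the event that $|G\cdot z_i|\le St_i/4$ for all $i$. By Theorem 2 and (2),
$$\mathbb P(\mathcal E)\ge e^{-256/(S\alpha)}\ge e^{-256\alpha^{-2/3}}.$$
In Steps 2 and 3 we condition on $\mathcal E$. By Theorem 2, this does not increase the two-sided tails of any linear form in $(G,G')$.

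*Step 2: four events.* For $s\ge0$ let $Z_s=Z(y_0,\,g-Sh-sw^*)$. A point of class $y_0$ lies in $Z_s$ exactly when
$$R(z):=\frac{(g-Sh)\cdot z}{w^*\cdot z}>s,$$
so the cells shrink as $s$ grows. Let $F(s)$ be the $\lambda'$-measure of the light points in $Z_s$. We claim that, with probability at least $1/8$, all of the following hold.

- (a) The heavy points and the points with $t>t_0$ together contribute at most $\alpha/8$ to $\int_{Z_0}t\,d\lambda$.
- (b) $F(B/\gamma)\le\alpha/8$.
- (c) For every closed interval $I$ of length $\ell$, the light points with $R\in I$ have $\lambda'$-measure below $\alpha/16$.
- (d) $p(Z_\ell)\ge2\tau$.

For (a), a point with $t>t_0$ has expected contribution at most $te^{-S^2t^2/2}\le t_0e^{-B^2/2}=\alpha/320$. A heavy point $z$ is within $2r$ of some $z_i$, so $t\ge t_i/2$. If it lies in $Z_0$, then
$$\sqrt{1-r^2}\,G\cdot(z-z_i)+rG'\cdot z>St/2>S\alpha/16\ge3rB .$$
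Before conditioning, the left side has standard deviation at most $3r$. So the expected contribution is again at most $t_0e^{-B^2/2}$. By Markov's inequality, (a) fails with probability at most $1/40$.

For (b), a light point in $Z_{B/\gamma}$ has $g\cdot z>B$. The same computation bounds the failure probability by $1/40$.

For (c), take unit vectors with $\|z-z'\|>r$. For $a,a'\ge1$ we have
$$\|az-a'z'\|^2=(a-a')^2+aa'\|z-z'\|^2>r^2 .$$
Given $G$, the difference $R(z)-R(z')$ is therefore normal with standard deviation at least $r^2$. It lies in $[-\ell,\ell]$ with probability at most $\ell/r^2=\alpha^5$. If (c) fails, lightness implies that the pairs with $\|z-z'\|>r$ and $|R(z)-R(z')|\le\ell$ have $\lambda'\otimes\lambda'$-measure at least $(\alpha/16)(\alpha/32)$. This has probability at most $512\alpha^3<1/40$.

For (d), a point with $t\le\sigma$ lies in $Z_\ell$ whenever $g\cdot z>r/3$. The variable $g\cdot z$ is symmetric, with density at most $1/(r\sqrt{2\pi})$. So this happens with probability at least $1/3$, and $(\ast)$ gives (d) with probability at least $1/5$.

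The claim follows, since $1/5-3/40=1/8$.

*Step 3: sliding the hyperplane.* Assume (a)–(d). The function $F$ is nonincreasing and right-continuous. Let $s^*\le B/\gamma$ be the least $s\ge0$ with $F(s)\le\alpha/8$, and take any $s\in[s^*,s^*+\ell]$. The points with $t\le\alpha/8$, the points in (a) and the light points each contribute at most $\alpha/8$ to $h\cdot v(Z_s)$. Hence $h\cdot v(Z_s)\le3\alpha/8$.

If $s^*=0$, then (d) gives $p(Z_s)\ge2\tau$. Otherwise the left limit of $F$ at $s^*$ is at least $\alpha/8$. Then (c) gives $F(s)\ge\alpha/16$, and $p(Z_s)\ge F(s)/t_0\ge2\tau$.

*Step 4: removing the shift.* Let $W$ be the set of witnesses and $s_1=B/\gamma+1$. By Fubini's theorem, there is a fixed $s\in[0,s_1]$ for which $b=Sh+sw^*$ satisfies, without conditioning,
$$\mathbb P(g-b\in W)\ge\frac{\mathbb P(\mathcal E)\,\ell}{8s_1}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb P(g-b\in W)=\mathbb E\big[\mathbf 1_W(g)e^{-b\cdot g-\|b\|^2/2}\big]\le\mathbb P(g\in W)^{1/2}e^{\|b\|^2/2}.$$
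Therefore $-\ln\mathbb P(g\in W)\le(S+s_1)^2+512\alpha^{-2/3}+2\ln(8s_1/\ell)$, which has the stated order. ∎

Together with Proposition 1, this proves the following.

**Theorem 3.** *Let $\gamma,\varepsilon,\delta\le1/2$ and $D\in\mathcal D^\gamma$. SAM with $\tau=\varepsilon/24$ and $C=\infty$ has error below $\varepsilon$ with probability at least $1-\delta$, provided*
$$n\ge\exp\Big(c'(\gamma\varepsilon)^{-2/3}+\frac{c'}{\gamma^2}\ln\frac1\varepsilon\Big)\ln\frac2\delta,\qquad m\ge\beta^2\operatorname{poly}\Big(\frac1{\gamma\varepsilon}\Big)\ln\frac n\delta .$$

*Remark 1.* At the smallest such $n$, the required sample size is polynomial and does not depend on the dimension. SAM is thus a PAC learner in the statistical sense.

## 4 Hard Distributions

In this section there is no noise. So $\hat v(Z)$ is $1/m$ times the sum of the sample points $z_i$ in $Z$.

### 4.1 Clouds Are Hard to Cut Off

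Let $0<\|a\|^2\le1/2$, and let $U$ be a subspace of dimension $k$ orthogonal to $a$. The *cloud* with centre $a$ is the law of $a+\sqrt{1-\|a\|^2}\,\xi$, where $\xi$ is uniform on the unit sphere of $U$. Put $\kappa_a=\|a\|^2/(1-\|a\|^2)$.

For independent standard normals $T_0,\dots,T_k$ and $u>0$, conditioning on $T_1,\dots,T_k$ gives
$$\mathbb P\Big(T_0^2\ge u\sum_{i=1}^kT_i^2\Big)\le\mathbb E\,e^{-u\sum_{i\ge1}T_i^2/2}=(1+u)^{-k/2}.\tag{3}$$

**Lemma 3.** *Let $\Lambda\ge2$ and $k\ge16\Lambda^2$. With probability at least $1-e^{-\Lambda}$, each side of a random hyperplane holds a fraction of the cloud that is at least*
$$\frac{e^{-\kappa_a\Lambda}}{25\sqrt{1+\kappa_a\Lambda}} .$$

*Proof.* Apply (3) with $u=e^{2\Lambda/k}-1$ to the components of $g$ along $a$ and in $U$. We have $k\kappa_au\le x_0^2:=2\kappa_a\Lambda+1$. So, with the stated probability, the smaller fraction is at least $\mathbb P(\sqrt k\,\xi_1>x_0)$.

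The density of $\sqrt k\,\xi_1$ is $c_k(1-x^2/k)^{(k-3)/2}$, where $c_k\ge\sqrt{(k-2)/(2\pi k)}\ge0.39$. For $x^4\le k$ it is at least $0.39\,e^{-x^2/2-x^4/(2k)}\ge e^{-x^2/2}/5$. This range includes $x^2\le x_0^2+2$, because $x_0^2+2\le4\Lambda$. The fraction is therefore at least
$$\frac1{5\sqrt{x_0^2+2}}\int_{x_0}^{\sqrt{x_0^2+2}}xe^{-x^2/2}\,dx=\frac{(1-e^{-1})\,e^{-\kappa_a\Lambda-1/2}}{5\sqrt{2\kappa_a\Lambda+3}},$$
which exceeds the stated bound. ∎

### 4.2 Bounds for the Whole Cone

The first example shows that the exponent in Theorem 1 is exact.

**Theorem 4.** *For every $\gamma\le1/2$ and $n\ge1$, there is $D\in\mathcal D^\gamma$ in dimension $O(\ln^2(2n))$ with the following property. For every sample size $m$, with probability at least $0.9$, every $w\in\mathcal C_n$ has*
$$\operatorname{err}(w)\ge\frac{n^{-\gamma^2/(1-2\gamma^2)}}{10^6\ln^{3/2}(100n)} .$$

*Proof.* Put $\Lambda=\ln(100n)$, $\zeta=1/(3\Lambda)$, $\varphi=e^{-\kappa\Lambda}/(70\sqrt\Lambda)$ and $\varepsilon=\varphi/(1000\Lambda)$. Then $\varepsilon$ is at least the stated bound.

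Let $y$ be uniform and independent of $z$. Let $z=e_1$ with probability $\varepsilon$. Otherwise draw $z$ from the cloud with centre
$$a=-\zeta e_1+\rho(1+\zeta)e_2,$$
where $U\perp e_1,e_2$ has dimension $\lceil16\Lambda^2\rceil$. Every point has margin exactly $\gamma$ for $w^*=\gamma e_1+\sqrt{1-\gamma^2}\,e_2$.

We have $\|a\|^2\le\rho^2+\zeta\le1/2$, so $\kappa_a\le\kappa+1/\Lambda$. By Lemma 3, with probability at least $0.99$, both sides of all $n$ hyperplanes hold a fraction at least $\varphi$ of the cloud. By Markov's inequality, with probability at least $0.95$ the sample contains fewer than $20m\varepsilon$ copies of $e_1$.

Each copy of $e_1$ in a cell adds $1$ to $m\,\hat v\cdot e_1$, and each cloud point adds $-\zeta$. If $20m\varepsilon\le1$, there is no copy, so every nonempty cell has $\hat v\cdot e_1<0$. Otherwise, by Chernoff's bound, all cells contain at least $m\varphi/8$ cloud points, except with probability $4ne^{-m\varphi/32}\le4ne^{-3\Lambda/2}<0.01$. Since $\zeta m\varphi/8>20m\varepsilon$, every cell again has $\hat v\cdot e_1<0$.

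In both cases every vector of $\mathcal C_n$ errs on $e_1$. ∎

The second example gives a bound that is uniform in $\gamma$ and covers large errors.

**Theorem 5.** *Let $\gamma\le\gamma_0$, $\varepsilon\le0.99$ and $\ln n\le c\gamma^{-2}\ln(1/\varepsilon)$. There is $D\in\mathcal D^\gamma$ in dimension $\operatorname{poly}(1/\gamma,1/\varepsilon)$ such that, for $m\ge c'\varepsilon^{-1}\ln(100n)$, with probability at least $0.9$ every $w\in\mathcal C_n$ has error at least $\varepsilon$.*

*Proof.* Put $q=\varepsilon/0.999$, $\Lambda=\ln(100n)$ and
$$a=\gamma\big(e_1+(10^5+1)e_2\big),\qquad b=\gamma(e_1-e_2).$$
Let $y$ be uniform and independent of $z$. Draw $z$ from the cloud with centre $b$ with probability $q$, and otherwise from the cloud with centre $a$. Both use a subspace $U\perp e_1,e_2$ of dimension $k=\lceil16\Lambda^2+1000/(\gamma^2q)^2\rceil$. The margin for $w^*=e_1$ is $\gamma$.

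We have $\kappa_a=O(\gamma^2)$ and $\ln(1/q)\ge0.9\ln(1/\varepsilon)\ge0.009$. So $2\kappa_a\Lambda\le\ln(1/q)$ for small $c$ and $\gamma_0$. By Lemma 3, with probability at least $0.99$, both sides of every hyperplane hold a fraction at least $q/25$ of the $a$-cloud. Each cell then has $a$-mass at least $(1-q)q/50\ge1.8\cdot10^{-4}q$.

By Chernoff's bound, with total probability at least $0.9$, every cell has empirical $a$-mass at least $9\cdot10^{-5}q$ and empirical $b$-mass at most $2q$. As $a\cdot b=-10^5\gamma^2$ and $\|b\|^2=2\gamma^2$, every cell has $\hat v\cdot b\le-\gamma^2q$.

Thus every nonzero vector of $\mathcal C_n$ is a positive multiple of some $w$ with $\|w\|\le1$ and $w\cdot b\le-\gamma^2q$. By Chebyshev's inequality, $w$ is correct on a fraction at most $1/(k\gamma^4q^2)\le0.001$ of the $b$-cloud. ∎

*Remark 2.* These two proofs use only that each normal has a uniform direction and that the normals are independent of the sample. Now take any joint law of $n$ normals chosen independently of the data. Averaging over rotations shows that, for each admissible $m$, some rotation of $D$ satisfies the same conclusion.

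### 4.3 The Cost of Not Dividing by the Mass

The last example defeats all settings of $(\tau,C)$ at once, so cross-validation cannot help. Its negative class is learned only if $\tau$ is small and $C$ is large. Under those settings, two points of small mass determine the solution on the positive class, and that solution errs on a quarter of the distribution.

**Theorem 6.** *Let $\gamma\le\gamma_0$, $\varepsilon\le\gamma^2$ and $K=\lfloor(10^5\gamma\varepsilon)^{-2/3}\rfloor$. There is $D\in\mathcal D^\gamma$ in dimension $O(K)$ with the following property. If $m\ge c'\varepsilon^{-1}\ln(1/\varepsilon)$, then with probability at least $0.9$, SAM has error at least $\varepsilon$ simultaneously for all $n\le2^{K/4}$, all $\tau\ge0$ and all $C\in(0,\infty]$.*

*Proof.* We take $\gamma_0$ small, so that $\varepsilon$ is small and $K$ is large. Note that $\gamma\varepsilon\ge\varepsilon^{3/2}$ and $K\le1/\varepsilon$.

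*The distribution.* Put $\Lambda=7\ln(1/\varepsilon)$ and $\zeta=K^{-3/2}/160$. Take orthonormal vectors $f,f',e_1,e_2,e_3,\xi_1,\dots,\xi_K$, and a subspace $U$ of dimension $\lceil16\Lambda^2\rceil$ orthogonal to them. The law of $(y,z)$ is as follows.

| Label | Value of $z$ | Mass |
|---|---|---|
| $-1$ | $f$ | $\varepsilon$ |
| $-1$ | cloud with centre $(2f'-f)/10$ | $1/2-\varepsilon$ |
| $+1$ | $e_1$ | $1/4$ |
| $+1$ | the $2K$ *shields* $(e_1+K^{-1/2}e_2\pm\xi_i)/\sqrt{2+1/K}$ | $(1/4-100\varepsilon)/(2K)$ each |
| $+1$ | $l_\pm=3\gamma(e_2-\zeta e_1)\pm\sqrt{1-9\gamma^2(1+\zeta^2)}\,e_3$ | $50\varepsilon$ each |

The vector $w^*=(f+f'+e_1+e_2)/2$ has margin at least $\gamma$.

*Typical events.* Call a hyperplane *exceptional* if one of its two negative cells has empirical cloud mass below $30\varepsilon$. Each of the following fails with probability at most $1/40$.

(i) *Every atom has empirical mass within a factor $2$ of its mass.* There are $O(1/\varepsilon)$ atoms, each of mass at least $\varepsilon/10$, so Chernoff's bound applies.

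(ii) *For every $n$, at most $\varepsilon^6n$ of the first $n$ hyperplanes are exceptional.* Here $\kappa_a=1/19$. By Lemma 3, except with probability $\varepsilon^7$, both sides of a hyperplane hold a fraction at least $200\varepsilon$ of the cloud. By Chernoff's bound, a hyperplane is then exceptional with probability at most $2\varepsilon^7$ in total. Given the sample, the indicators $Y_j$ of being exceptional are independent and identically distributed. Apply the maximal inequality $\mathbb P(\sup_n\frac1n\sum_{j\le n}Y_j>u)\le\mathbb EY_1/u$ and average over the sample. The failure probability is at most $2\varepsilon$.

(iii) *Among the first $2^{K/4}$ hyperplanes, every cell containing $e_1$ contains a shield.* A normal $g$ violating this has $|g\cdot\xi_i|\le K^{-1/2}|g\cdot e_2|$ for all $i$. By (3) with $u=1$, that has probability at most $2^{-K/2}$.

(iv) *For every $n\ge\varepsilon^{-6}$, each of $l_+,l_-$ is alone in at least $\varepsilon^2n/2$ cells.* Let $L=\sqrt{2\ln(4K)}$. The cell $Z(+1,g)$ contains only $l_\pm$ if
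$$-L-3\le g\cdot e_1\le-L-2,\quad|g\cdot e_2|\le1,\quad\pm g\cdot e_3\ge1,\quad\max_i|g\cdot\xi_i|\le L .$$
These conditions are independent, and the last has probability at least $1/2$. Together they have probability at least $ce^{-(L+3)^2/2}\ge K^{-2}\ge\varepsilon^2$. Now sum Chernoff's bound $e^{-\varepsilon^2n/8}$ over $n\ge\varepsilon^{-6}$.

Assume (i)–(iv), and fix $n\le2^{K/4}$, $\tau$ and $C$. The averages are separable, so the hard-margin solution equals the solution for all large finite $C$. We may therefore take $C$ finite. The two classes span orthogonal subspaces, so the output is $w=w_-+w_+$, where $w_\pm$ is the SVM of the cells of label $\pm1$. If $w\cdot f\le0$, the error is at least $\varepsilon$. Suppose instead that $w\cdot f>0$.

*The negative class constrains the parameters.* A negative cell with empirical cloud mass $x$ has $\hat v\cdot f\le2\varepsilon-x/10$. Some retained cell must therefore have $x<20\varepsilon$. Hence $\tau<22\varepsilon$. This cell comes from an exceptional hyperplane, so (ii) gives $n\ge\varepsilon^{-6}$.

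Let $A$ be the sum of the multipliers in (1) over the negative cells of exceptional hyperplanes. Let $A'$ be the sum over the other negative cells. There are at least $n$ of the latter. All of them are retained and have $\hat v\cdot f\le-\varepsilon$. From $0<w\cdot f\le2\varepsilon A-\varepsilon A'$ we get
$$A'<2A\le4\varepsilon^6nC .$$
If $\|w_-\|<1$, then (1) would give $A'\ge nC$, a contradiction. So $1\le\|w_-\|\le A+A'\le6\varepsilon^6nC$. In summary,
$$\tau<22\varepsilon,\qquad n\ge\varepsilon^{-6},\qquad nC\ge\varepsilon^{-6}/6.\tag{4}$$

*The positive class then fails.* Let $\hat p_\pm\in[25\varepsilon,100\varepsilon]$ be the empirical masses of $l_\pm$, and put $\hat v_\pm=\hat p_\pm l_\pm$. Since $l_+\cdot l_-<0$, the inverse of the Gram matrix of $\hat v_+,\hat v_-$ has positive entries. So there are $a_\pm>0$ such that $w^0=a_+\hat v_++a_-\hat v_-$ satisfies $w^0\cdot\hat v_\pm=1$.

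Write $w^0=\omega(e_2-\zeta e_1)+\omega'e_3$. Then
$$6\gamma\omega(1+\zeta^2)=\frac1{\hat p_+}+\frac1{\hat p_-},\qquad\omega=3\gamma(a_+\hat p_++a_-\hat p_-).$$
It follows that $1/(600\gamma\varepsilon)\le\omega\le1/(75\gamma\varepsilon)$ and $a_\pm\le\varepsilon^{-3}$.

By (iv) and (4), each of $\hat v_\pm$ is retained at least $\varepsilon^2n/2$ times, and $C\varepsilon^2n/2\ge\varepsilon^{-3}$. We can thus spread $a_\pm$ over these copies using multipliers at most $C$.

Each shield has empirical mass at least $1/(20K)$ and inner product at least $\omega K^{-1/2}/4$ with $w^0$. The only positive-class point with a negative inner product is $e_1$, for which $w^0\cdot e_1=-\zeta\omega$. So a cell containing a shield has
$$w^0\cdot\hat v\ge\frac{\omega K^{-3/2}}{80}-\zeta\omega=\frac{\omega K^{-3/2}}{160}\ge\frac{10^5}{96000}>1 .$$
By (iii), any other nonempty positive cell consists of $l_+$, $l_-$ or both, so $w^0\cdot\hat v\in\{1,2\}$.

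Conditions (1) now hold, with zero multipliers on all remaining cells. Hence $w_+=w^0$. This vector errs on $e_1$, which has mass $1/4$. ∎

### 4.4 The Hyperplane Complexities

**Corollary 1.** *Uniformly over $\gamma\le\gamma_0$ and $\varepsilon\le1/2$,*
$$\ln N_{\rm SAM}=\Theta\big((\gamma\varepsilon)^{-2/3}+\gamma^{-2}\ln(1/\varepsilon)\big),$$
*while $\ln N_{\rm cen}$ and $\ln N_{\rm cone}$ are both $\Theta(\gamma^{-2}\ln(1/\varepsilon))$. For each fixed $\gamma\le1/2$, as $\varepsilon\to0$, both $N_{\rm cen}$ and $N_{\rm cone}$ equal $(1/\varepsilon)^{\gamma^{-2}-2}$ up to powers of $\ln(1/\varepsilon)$ that depend on $\gamma$.*

*Proof.* The upper bounds are Theorems 1 and 3. Theorem 5 gives the lower bound of order $\gamma^{-2}\ln(1/\varepsilon)$ for all three quantities. Theorem 6 gives the term $(\gamma\varepsilon)^{-2/3}$ when $\varepsilon\le\gamma^2$. For larger $\varepsilon$ that term is below $\gamma^{-2}$. The last statement follows from Theorems 1 and 4. ∎

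## 5 Conclusion

SAM is a PAC learner with polynomial sample size, but the number of hyperplanes it needs is not polynomial, even at a small fixed margin. Training on centroids makes that number polynomial in $1/\varepsilon$ for each fixed margin. The resulting degree, $\gamma^{-2}-2$, is optimal among learners that combine the signed averages with nonnegative weights. These are worst-case statements, and they are compatible with the good results that [1] reports on its test distributions.

A derived algorithm that is also polynomial in $1/\gamma$ must change more than the weights. It must let the hyperplanes depend on the data, as the perceptrons of [2, 3] do, use other cells, or leave the cone $\mathcal C_n$. One natural variant remains to be analysed exactly: rescaling each average to unit length. Theorems 4 and 5 apply to it, but we do not know whether it attains their bounds.
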